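# UNDECIDABILITY OF LYAPUNOV STABILITY FOR LINEAR MECHANICAL SYSTEMS CONSTRAINED BY A SINGLE SECOND-ORDER CONE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The solutions of the Second-Order Cone Quadratic Eigenvalue Complementarity Problem (SOCQEiCP) are the real exponential modes of a linear system $A\ddot x+B\dot x+Cx=w$ whose position is kept in the cone by a frictionless reaction $w$. They are computed in order to predict instability. We show that, when $C$ may be nonsymmetric, no algorithm decides Lyapunov stability, even for a single Lorentz cone of fixed dimension and diagonal positive definite $A$ and $B$. For every upper semicomputable number $\tau^*\in(0,1)$ we construct rational matrices such that the system with stiffness $C_0+\tau C_1$, $\tau\in[0,1]$, is stable for $\tau\le\tau^*$, under all impact laws that do not increase the energy, and has an exponentially growing motion without impacts for $\tau>\tau^*$. A critical load can therefore be an uncomputable number. Throughout this family, SOCQEiCP has the same two negative eigenvalues and the same eigenvector. An analogous result holds for $A=0$. The dimension is very large, and the stable systems that we construct are not asymptotically stable.

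**Key words:** *eigenvalue problems, complementarity problems, second-order cone, unilateral constraints, Lyapunov stability, undecidability*

**Mathematics Subject Classification:** *90C33, 34A60, 70J25, 03D35*

## 1 Introduction

Let
$$K=\{x=(x_0,\bar x)\in\mathbb R\times\mathbb R^{n-1}:\ |\bar x|\le x_0\}$$
be the second-order, or Lorentz, cone, and let $e=(1,0,\dots,0)$. Given $A,B,C\in\mathbb R^{n\times n}$, the *Second-Order Cone Quadratic Eigenvalue Complementarity Problem* (SOCQEiCP) asks for $\lambda\in\mathbb R$ and $x\ne0$ with
$$w=\lambda^2Ax+\lambda Bx+Cx,\qquad x\in K,\quad w\in K,\quad x^\top w=0.\tag{1.1}$$
We call $\lambda$ a *complementary eigenvalue* and $x$ a *complementary eigenvector*. Quadratic problems over cones were introduced in [16]. Existence results for (1.1) appear in [4], and algorithms in [8]. The linear case $A=0$ is treated in [1, 6].

A pair $(\lambda,x)$ solves (1.1) exactly when $e^{\lambda t}x$ is a nonzero motion of
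$$A\ddot x+B\dot x+Cx=w,\qquad x\in K,\quad w\in K,\quad x^\top w=0.\tag{1.2}$$
Here $A$, $B$ and $C$ are the mass, damping and stiffness matrices, and $w$ is the reaction of the constraint. A positive eigenvalue thus proves instability, as in the contact problem of [13]. This is the reason given by Iusem, Júdice, Sessa and Sherali [8] for computing such eigenvalues, and they propose the use of SOCQEiCP in stability analysis as a subject for further study.

Under the hypotheses of [8] a positive eigenvalue always exists. The remaining question is what can be concluded when there is none. Without the constraint, stability is settled by the complex spectrum and its Jordan structure. With the constraint and symmetric matrices, it is settled by (1.1); see Proposition 2.2. For nonsymmetric $C$, which models follower forces, oscillatory instabilities must also be expected. One could hope to detect them by a richer spectral problem or by a hierarchy of Lyapunov functions. Criteria of the latter kind for first-order systems are developed in [7, 18].

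We prove that no complete test exists, already for one cone. A real number is *upper semicomputable* if an algorithm can list the rationals that exceed it. Motions and stability are defined in Section 2.

**Theorem 1.1.** *Let $\tau^*\in(0,1)$ be upper semicomputable. There exist $n$, a rational diagonal positive definite matrix $B$ and $\varepsilon_0>0$ with the following property. For every rational $\varepsilon\in[0,\varepsilon_0]$ there are rational matrices $C_0,C_1$ such that, for $A=\varepsilon B$, $C=C_0+\tau C_1$ and all $\tau\in[0,1]$:*

(i) *the only complementary eigenvector of (1.1), up to scaling, is $e$, and the complementary eigenvalues (two if $\varepsilon>0$, one if $\varepsilon=0$) are negative and independent of $\tau$;*

(ii) *if $\tau\le\tau^*$, then (1.2) is stable;*

(iii) *if $\tau>\tau^*$, then (1.2) has a smooth motion on $\partial K$ with $\liminf_{t\to\infty}t^{-1}\log|x(t)|>0$.*

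**Corollary 1.2.** *There are fixed rational matrices $A,B,C_0,C_1$, with $A$ and $B$ diagonal and positive definite, for which no algorithm decides, given a rational $\tau\in[0,1]$, whether (1.2) with $C=C_0+\tau C_1$ is stable. The critical load of this family is uncomputable, and no sound, recursively enumerable system of certificates covers all its stable rational instances. The same holds with $A=0$.*

The closest results concern other classes of systems. Undecidability of stability for piecewise affine and saturated systems in discrete time goes back to [2, 3]. Korda [9] proved that Lyapunov stability of homogeneous polynomial vector fields is undecidable. Shevchenko, Liu and Liu [17] did so for their global asymptotic stability, and switched linear systems in continuous time are treated in [20]. These settings allow many nonlinear terms or an external switching signal. In (1.2) the data are linear, and away from the apex the only nonlinearity is one scalar multiplier, determined by one quadratic inequality.

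Our main task is to make this multiplier carry arbitrary nonlinear dynamics of finite order, while controlling all other motions, including those with impacts. We borrow several ideas. The treatment of stability as a bound on an accumulated output is also the basis of [9]. Trigonometric penalties for integrality go back to Richardson [15]. The lifting of a bilinear system to tensor powers is classical [5], and a related Veronese map is used in [17]. Realizing finite jets of vector fields inside a rigid class of equations is in the spirit of Poláčik [14]. The only deep result that we use is the Davis–Putnam–Robinson–Matiyasevich theorem [11].

Section 2 defines motions and discusses the symmetric case. Section 3 encodes $\tau^*$ in a system of oscillators. Section 4 constructs a reference system on $K$, and Section 5 places the oscillators in it by changing the stiffness matrix. Inertia and impacts are handled in Section 6. The main results are proved in Section 7, and Section 8 gives conclusions.

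## 2 Motions of the Constrained System

Throughout, $B$ is symmetric positive definite, and $A$ is either symmetric positive definite or zero. Let $J=\operatorname{diag}(1,-I)$. For $x\in K\setminus\{0\}$, the conditions $w\in K$ and $x^\top w=0$ mean that $w=sJx$ with $s\ge0$, where $s=0$ if $x$ is interior.

**Definition 2.1.** A *motion* is a locally Lipschitz curve $x:[0,\infty)\to K$ such that
$$A\,d\dot x+(B\dot x+Cx)\,dt=dw,\qquad x^\top dw=0,$$
for some $K$-valued measure $dw$. If $A\ne0$, we require that $\dot x$ be right-continuous and of locally bounded variation, and that $\dot x^\top A\dot x$ not increase at its jumps. The system is *stable* if there is a constant $c_0$ such that every motion satisfies
$$|x(t)|+|A\dot x(t)|\le c_0\,(|x(0)|+|A\dot x(0)|)\qquad(t\ge0).$$

The definition admits every restitution coefficient in $[0,1]$; see [12] for existence results. We do not need uniqueness.

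If $w\in K$ and $x(t)^\top w=0$, then $x(\cdot)^\top w$ is minimal at $t$. Hence $\dot x(t)^\top w=0$ whenever $x$ is differentiable at $t$. The reaction therefore does no work outside the jumps, and
$$d\big(\tfrac12\dot x^\top A\dot x\big)\le-\dot x^\top(B\dot x+Cx)\,dt.\tag{2.1}$$

The next proposition, included for comparison, is a standard energy argument.

**Proposition 2.2.** *Let $A$ be positive definite and $C$ symmetric. The following are equivalent:* (a) *(1.2) is stable;* (b) *(1.1) has no positive eigenvalue;* (c) *$x^\top Cx\ge0$ on $K$.*

*Proof.* Clearly (a) implies (b). If (c) fails, the minimum of $x^\top(\lambda^2A+\lambda B+C)x$ over the unit vectors of $K$ vanishes for some $\lambda>0$, and a minimizer solves (1.1). If (c) holds, (2.1) bounds $\sup|\dot x|$ and $\int|\dot x|^2$ in terms of the initial data. The identity
$$d\big(x^\top A\dot x+\tfrac12x^\top Bx\big)=(\dot x^\top A\dot x-x^\top Cx)\,dt$$
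then bounds $x$. □

Condition (c) says that $C-sJ$ is positive semidefinite for some $s\ge0$ [10], so it is decidable.

From now on $A=\varepsilon B$ and $C=-BM$. We write $\langle x,x'\rangle=x^\top Bx'$, with norm $\|\cdot\|$. The equation becomes
$$\varepsilon\,d\dot x+\dot x\,dt=Mx\,dt+B^{-1}dw.\tag{2.2}$$
We measure the state by $\mathcal N(t)=x_0(t)+\sqrt\varepsilon\,\|\dot x(t)\|$.

**Lemma 2.3.** *Fix $B$, $M_0$, $T\ge1$ and $\epsilon'>0$, and let $\varepsilon\geq0$ and $\|M-M_0\|$ be small enough. Let $x$ be a motion of (2.2) with $\mathcal N(0)\le1$. Let $x^\circ$ be a motion for $\varepsilon=0$ and $M=M_0$, with $x^\circ(0)=x(0)$. Then $\mathcal N$ is bounded on $[0,T]$ independently of the motion, and*
$$\|x-x^\circ\|\le\epsilon'\ \text{ on }[0,T],\qquad\|\dot x\|\le\|M_0x^\circ\|+\epsilon'\ \text{ on }[1,T].$$

*Proof.* By (2.1),
$$d(\varepsilon\|\dot x\|^2)\le(\|Mx\|^2-\|\dot x\|^2)\,dt.\tag{2.3}$$
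Gronwall's inequality bounds $x$, $\varepsilon\|\dot x\|^2$ and $\int_0^T\|\dot x\|^2$. Since $(x-x^\circ)^\top(dw-dw^\circ)\le0$,
$$\tfrac12\|x(t)-x^\circ(t)\|^2\le\int_0^t\langle x-x^\circ,Mx-M_0x^\circ\rangle\,dt'-\varepsilon\int_0^t\langle x-x^\circ,d\dot x\rangle.$$
After integration by parts the last term is $O(\sqrt\varepsilon)$, and Gronwall's inequality gives the first estimate. For $\varepsilon>0$, (2.3) yields
$$\|\dot x(t)\|^2\le\varepsilon^{-1}e^{-t/\varepsilon}+\int_0^t\varepsilon^{-1}e^{-(t-t')/\varepsilon}\|Mx(t')\|^2dt',$$
which gives the second. For $\varepsilon=0$, (2.3) reads $\|\dot x\|\le\|Mx\|$ almost everywhere. □

## 3 A Diophantine System of Oscillators

On $\mathbb C^{\ell+1}\cong\mathbb R^{2\ell+2}$ define $\Omega$ by $(\Omega z)_j=i(j+1)z_j$, $0\le j\le\ell$. We consider Lipschitz solutions of
$$\dot z=\Omega z+\eta f(z)+\xi(t),\tag{3.1}$$
where $\xi$ is a disturbance.

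**Proposition 3.1.** *Let $\tau^*\in(0,1)$ be upper semicomputable. There exist $\ell$, an even integer $D\geq2$, a polynomial vector field $f$ with $f(0)=0$, and polynomials $h_0,h_1$ vanishing at $0$ to order at least $D/2$, all with rational coefficients, such that the following holds for $h_\tau=h_0+\tau h_1$, $\tau\in[0,1]$ and $\eta\in(0,1]$.*

(i) *If $\tau\le\tau^*$, every solution of (3.1) satisfies*
$$\int_0^Th_\tau(z)\,dt\le c_\eta\Big(1+\int_0^T(|\xi|+|z|^D)\,dt\Big),$$
*where $c_\eta$ depends only on $\eta$ and on a bound for $|z|$.*

(ii) *If $\tau>\tau^*$ and $Q>0$, there are arbitrarily small $\varrho>0$, and corresponding points $z^0$, with the following property. Every solution with $z(0)=z^0$ and $|\xi|\le Q\varrho^D$ satisfies $|z|\le\frac34\varrho$ as long as it is defined. If it is defined for all $t\ge0$, then*
$$\liminf_{T\to\infty}\frac1T\int_0^Th_\tau(z)\,dt\ge Q\varrho^D.$$

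The auxiliary symbols introduced in the proof are local to this section.

### 3.1 Construction

By the Davis–Putnam–Robinson–Matiyasevich theorem [11], every recursively enumerable subset of $\mathbb Z^2$ is the projection of the set of integer zeros of an integer polynomial. Choose $\Pi\in\mathbb Z[u_1,\dots,u_m]$ whose integer zeros project onto $\{(u_1,u_2):u_2\ge1,\ u_1>\tau^*u_2\}$, and put
$$R_\tau(u)=\tau u_2-u_1-(1+u_1^2+u_2^2)\,\Pi(u)^2.$$
At an integer point with $\Pi(u)\neq0$ we have $R_\tau(u)<0$. Consequently, for $\tau\in[0,1]$,
$$R_\tau\le0\text{ on }\mathbb Z^m\iff\tau\le\tau^*.\tag{3.2}$$

Let $L=2+2\deg\Pi$, $k=2L+2$, $\ell=m+2$ and $\delta=\prod_{j=0}^\ell|z_j|^2$. Where $\delta>0$, define
$$\omega_j=|z_j|^{-2},\qquad\phi_j=2\big(\arg z_j-(j+1)\arg z_0\big),\qquad\theta=\phi_1,\qquad u_i=\omega_{i+2}-\omega_2.$$
These quantities are constant along $\dot z=\Omega z$. For $0<\delta<1$, put
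$$\alpha=\delta^{k+3},\qquad r=1-\delta^{k+2},\qquad q=1-2r\cos\theta+r^2,\qquad p=(1-r^2)/q.$$
Thus $p$ is the Poisson kernel. For fixed $\delta$, the mean of $p\,e^{i\nu\theta}$ over $\theta$ is $r^{|\nu|}$ for $\nu\in\mathbb Z$. Moreover,
$$\delta^{2k+4}\le q\le4,\qquad\partial_\theta\log p=O(\delta^{-k-2}),\qquad\delta\,\partial_\delta\log p=O(1).\tag{3.3}$$

Let $X$ be the vector field given by
$$\begin{aligned}&(\arg z_0)'=0,\qquad\theta'=1,\qquad\omega_j'=\alpha(\omega_2-\omega_j)\quad(j=0,1),\\&\phi_j'=\omega_j-\alpha p\sin\phi_j,\qquad\omega_j'=-\alpha^2p\sin\phi_j\quad(2\le j\le\ell).\end{aligned}\tag{3.4}$$
The second line describes phase-locked loops, which can hold the frequencies $\omega_j$ near integers. Define
$$H_\tau=\delta^kR_\tau(u)-p\sum_{j=2}^\ell(1-\cos\phi_j)-\delta^{k+1}.$$

The components of $qX$, and the function $qH_\tau$ (coefficientwise in $\tau$), belong to $\mathbb Q[\operatorname{Re}z,\operatorname{Im}z,1/\delta]$. Choose $a_0\ge1$ such that they become polynomials after multiplication by $\delta^{a_0}$. Take an integer $a\ge\max\{2a_0,3k+8\}$ and set
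$$f=\delta^aqX,\qquad h_\tau=\delta^{2a}qH_\tau,\qquad D=6(\ell+1)a.$$
Then $f(0)=0$, and $h_0,h_1$ vanish to order at least $2(\ell+1)(2a-a_0)\ge D/2$.

In the slow time $s$ defined by $ds=\eta\delta^aq\,dt$, the undisturbed variables $\theta,\phi_j,\omega_j$ obey (3.4), and
$$h_\tau\,dt=\eta^{-1}\delta^aH_\tau\,ds.$$
For bounded $z$, each $\omega_j$ is bounded away from zero and is $O(1/\delta)$. The gradients of $\omega_j$ and $\phi_j$ are $O(\delta^{-2})$.

### 3.2 Proof of part (i)

Translating $z$ by a small generic constant vector, and passing to the limit afterwards, we may assume that $\delta>0$ on $[0,T]$. Fix a small $\delta_1>0$.

Divide $[0,T]$ successively as follows. While $\delta>\delta_1$, we wait; on such stretches $h_\tau=O(|z|^D)$. When the current value $\delta_0$ of $\delta$ is at most $\delta_1$, we open a *window*. It closes when the slow time has advanced by $4\pi$, when $\int|\xi|\,dt$ has increased by $\delta_0^{2k+6}$, or at time $T$, whichever comes first. There are finitely many windows.

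Consider a window, starting at $s=0$, and mark initial values by a superscript $0$. Let $p_0(s)$ be the Poisson kernel at $(\delta_0,\theta^0+s)$. As long as $\delta/\delta_0\in[\frac12,2]$, the disturbance changes each $\omega_j$ and $\phi_j$ by $O(\delta_0^{2k+4})$. By (3.3), $p=O(p_0)$, so $\int p\,ds=O(1)$. Now (3.4) and (3.3) give
$$\omega_j-\omega_j^0,\qquad\phi_j-\phi_j^0-\omega_j^0s\ \ (j\ge2),\qquad\delta/\delta_0-1,\qquad p/p_0-1\quad=\ O(\delta_0^{k+2}).\tag{3.5}$$
Hence these estimates hold throughout the window, and $\int|H_\tau|\,ds=O(1)$.

A window closed by the disturbance therefore contributes $O(\delta_0^a/\eta)=O(\eta^{-1}\int|\xi|\,dt)$ to $\int h_\tau\,dt$. The last window contributes $O(1/\eta)$.

It remains to consider a window of slow length $4\pi$. Pairing $s$ with $s+2\pi$ gives
$$\int_0^{4\pi}p_0(s)\big(1-\cos(\phi_j^0+\omega_j^0s)\big)\,ds\ge4\pi\big(1-|\cos\pi\omega_j^0|\big)\ge c\operatorname{dist}(\omega_j^0,\mathbb Z)^2$$
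with an absolute $c>0$. Let $d=\max_{j\ge2}\operatorname{dist}(\omega_j^0,\mathbb Z)$. By (3.2) and the mean value theorem, $R_\tau(u^0)\le O(d\,\delta_0^{-L})$. With (3.5) we obtain
$$\int_0^{4\pi}(\delta/\delta_0)^aH_\tau\,ds\le O(\delta_0^{k-L}d)-cd^2-4\pi\delta_0^{k+1}+O(\delta_0^{k+2}).$$
The first two terms together are at most $O(\delta_0^{2k-2L})=O(\delta_0^{k+2})$. The integral is therefore negative if $\delta_1$ is small. Summing the contributions proves (i). □

### 3.3 Proof of part (ii)

By (3.2), fix $u^*\in\mathbb Z^m$ with $R_\tau(u^*)>0$. Constants may now depend on $u^*,\tau,\eta,Q$, but not on the large integer $N$. Put
$$n_0=n_1=n_2=N,\qquad n_{i+2}=N+u_i^*,\qquad z_j^0=n_j^{-1/2},\qquad\varrho^2=2(\ell+1)/N.$$
Let $\delta_0,\alpha_0,r_0$ and $p_0(\theta)$ correspond to $\delta=\delta_0=1/\prod n_j$. Then $\varrho^D$ is comparable to $\delta_0^{3a}$.

Let $\Xi$ be the vector with components
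$$\psi_j=\phi_j-n_j\theta\quad(j\ge2),\qquad\chi_j=(\omega_j-n_j)/\alpha_0\quad(j\ge0).$$
Initially $\Xi=0$. While $|\Xi|\le1$, we have $|z|\le\frac34\varrho$, and $\delta/\delta_0$, $\alpha/\alpha_0$, $p/p_0$ are $1+O(\alpha_0)$. By (3.3), the disturbance adds $O(\delta_0^{2a-2k-6})=O(\alpha_0^3\delta_0)$ to the derivatives in (3.4). We may thus use $\theta$ as the independent variable. Up to errors $O(\alpha_0^2(1+p_0))$,
$$\frac{d\psi_j}{d\theta}=\alpha_0\big(\chi_j-p_0\sin(n_j\theta+\psi_j)\big),\qquad\frac{d\chi_j}{d\theta}=-\alpha_0p_0\sin(n_j\theta+\psi_j)\qquad(j\ge2),$$
and $d\chi_j/d\theta=\alpha_0(\chi_2-\chi_j)$ for $j=0,1$.

During one period $\Xi$ changes by $O(\alpha_0)$. Since $r_0^{n_j}=1+O(\delta_0^{k+1})$, integration gives
$$\Xi(\theta+2\pi)=\Xi(\theta)+2\pi\alpha_0\big(\mathcal G\,\Xi+O(|\Xi|^3+\delta_0|\Xi|+\alpha_0)\big).$$
Here $\mathcal G$ is the matrix of the system $\psi_j'=\chi_j-\psi_j$, $\chi_j'=-\psi_j$ for $j\ge2$, and $\chi_j'=\chi_2-\chi_j$ for $j=0,1$. It is Hurwitz, that is, its eigenvalues have negative real parts. In a suitable Euclidean norm, and for small $\Xi$,
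$$|\Xi(\theta+2\pi)|\le(1-c\alpha_0)|\Xi(\theta)|+O(\alpha_0^2).$$
By induction, $\Xi=O(\alpha_0)$ at all times.

The mean of $p(1-\cos\phi_j)$ over a period is now $1-r_0^{n_j}+O(\alpha_0)=O(\delta_0^{k+1})$. So each period contributes
$$\eta^{-1}\delta_0^a\big(2\pi\delta_0^kR_\tau(u^*)+O(\delta_0^{k+1})\big)$$
to $\int h_\tau\,dt$, and it lasts a time $O(\delta_0^{-a-2k-4})$. The lower mean of $h_\tau$ is thus at least $c\,\delta_0^{2a+3k+4}$. Since $a>3k+4$, this exceeds $Q\varrho^D$ for large $N$. □

## 4 A Reference System on One Lorentz Cone

We now regard $z$ as a real vector. In the rest of the paper, $c>0$ and the constants implied by $O(\cdot)$ and $\lesssim$ depend only on the data of Proposition 3.1 and on the system constructed in this section.

### 4.1 The matrices

Define $b$ by $b^\top z=\sum_j\operatorname{Re}z_j$. Put
$$y=(\rho,z)\in\mathbb R^{2\ell+3},\qquad\hat b=(1,b),\qquad\Lambda=\operatorname{diag}(0,\Omega)-\hat b\hat b^\top.$$
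Along $\dot y=\Lambda y$ we have $\frac{d}{dt}|y|^2=-2(\hat b^\top y)^2$. No eigenvector of $\operatorname{diag}(0,\Omega)$ is orthogonal to $\hat b$, so $\Lambda$ is Hurwitz.

Let $\rho^*=(D/2+1)^2$. For $y=(\rho^*,z)$, consider the function
$$(\hat b^\top y)^D\Big(\hat b^\top y-\sum_{k=0}^D\frac{|y|^{2k}}{(\hat b^\top y)^{2k}}\Big)^{1/2}.\tag{4.1}$$
The radicand equals $(D/2)^2$ at $z=0$, so the Taylor coefficients are rational. Let $S(y)$ be the form of degree $D$ such that $S(\rho^*,z)$ is the Taylor polynomial of degree $D$ of (4.1). Define
$$\pi_0=1,\qquad\pi_k(y)=y^{\otimes k}\quad(1\le k<D),\qquad\pi_D(y)=\big(y^{\otimes D},S(y)\big).$$

The components of $\pi_k$ span all forms of degree $k$. Hence there are rational matrices $\Lambda_k,\Gamma_k$ with
$$\pi_k'(y)\Lambda y=\Lambda_k\pi_k(y),\qquad\pi_k'(y)\hat b=\Gamma_k\pi_{k-1}(y)\qquad(1\le k\le D).\tag{4.2}$$
On the span of the values of $\pi_k$, the matrix $\Lambda_k$ is Hurwitz, because $e^{t\Lambda_k}\pi_k(y)=\pi_k(e^{t\Lambda}y)$. We take $\Lambda_k=-I$ on the orthogonal complement. Note that $\Lambda_1=\Lambda$ and $\Gamma_1=\hat b$. Put $\Lambda_0=0$ and $\Gamma_0=0$.

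The state is $x=(x_0,\bar x)$ with $\bar x=(x^0,\dots,x^D)$, where $x^k$ is a *complex* vector of the same length as $\pi_k$. Separating real and imaginary parts identifies $x$ with a vector of $\mathbb R^n$. Let $B$ be diagonal, with entry $4$ for $x_0$ and entries $(k+\frac14)^{-1}$ for $x^k$. The *reference system* is
$$\dot x_0=\tfrac14gx_0,\qquad\dot x^k=(i\sigma+\Lambda_k)x^k+\Gamma_kx^{k-1}-(k+\tfrac14)g\,x^k,\qquad g=s-\kappa.\tag{4.3}$$
This is (2.2) with $\varepsilon=0$, $w=sJx$ and a certain matrix $M_0$.

Let $\mathcal L$ be the block bidiagonal matrix formed by the $\Lambda_k$ and $\Gamma_k$. Choose an integer $\sigma>\|\mathcal L\|+1$. At a point of $\partial K\setminus\{0\}$, the vector field (4.3) is tangent to $\partial K$ exactly when
$$g=\frac{\operatorname{Re}\,\bar x^*\mathcal L\bar x}{\frac14x_0^2+\sum_k(k+\frac14)|x^k|^2}.$$
This ratio is bounded. Choose an integer $\kappa$ larger than its maximal absolute value, so that the corresponding $s$ is positive.

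We obtain a *reference motion* from every initial point. It moves with $s=0$ until it meets $\partial K$, if it ever does, and then slides on $\partial K$ forever.

For $q\in\partial K\setminus\{0\}$, let $N(q)=B^{-1}Jq/\|B^{-1}Jq\|$ be the inward unit normal for $\langle\cdot,\cdot\rangle$. Let $P=P(q)$ be the orthogonal projection onto the tangent space. The sliding field is $PM_0q$, and the choice of $\kappa$ gives
$$\langle N(q),M_0q\rangle\le-c\,q_0.\tag{4.4}$$

### 4.2 An absorbing region

Put $r(x)=(x_0|x^0|)^{1/2}$, so that $r\le x_0$ on $K$. By (4.3), $r$ is constant for every choice of $g$. In particular, its derivative along $N$ is zero where $x^0\ne0$.

**Lemma 4.1.** *There are $c_1\ge\rho^*$ and $T\ge1$ such that every reference motion with $x_0(0)\le1$ satisfies $x_0(t)\le\max\{c_1r,\frac18\}$ for $t\ge T$. If $r\ge1/(4c_1)$, the motion lies on $\partial K$ for $t\ge T$.*

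*Proof.* Let $\chi=x_0^4$ and $U_k=\chi^{k+1/4}e^{-i\sigma t}x^k$. Then
$$|U_0|=r^2,\qquad\dot U_k=\Lambda_kU_k+\chi\Gamma_kU_{k-1}.$$
Before contact, $\chi\le e^{-\kappa t}$. After contact, $\chi=\sum_k|U_k|^2\chi^{-2k}$, so
$$\chi^{2k+1}\le(D+1)|U_k|^2\quad\text{for some }k.\tag{4.5}$$

If $Y>1$ is the maximum of $\chi$ on $[0,t]$, induction on $k$ gives $|U_k|\lesssim Y^k$ on that interval. By (4.5), $Y\lesssim1$. Thus $\chi$ and all the $U_k$ are uniformly bounded.

Next suppose that $\chi\le Y$ on $[t,\infty)$, with $Y\lesssim1$. The same induction gives
$$|U_k(t')|\lesssim Y^kr^2+e^{-c(t'-t)}\qquad(t'\ge t).$$
By (4.5), if $c_1$ is large and $Y\ge\max\{c_1r,\frac18\}^4$, then $\chi\le Y/2$ after a further fixed time. A bounded number of such steps proves the first assertion. The second holds for large $T$, since $r\le x_0\le e^{-\kappa t/4}$ before contact. □

### 4.3 The sliding equations

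On $\{q\in\partial K:q^0\ne0\}$ introduce
$$\vartheta=\arg q^0,\qquad v=q_0^2/|q^0|^2=(q_0/r)^4,\qquad Z_k=v^kq^k/q^0\quad(1\le k\le D).$$
The equation of $\partial K$ becomes
$$v=1+\sum_{k=1}^D|Z_k|^2v^{-2k}.\tag{4.6}$$
For every $Z$ it has a unique solution $v\geq1$, which is real analytic in $Z$. Put
$$y=(\rho,z)=\operatorname{Re}Z_1,\qquad\zeta_k=Z_k-\pi_k(y),\qquad\zeta_0=0.$$
Then $(r,\vartheta,\rho,z,\zeta)$ are coordinates on this part of $\partial K$.

By (4.3), $\dot Z_k=\Lambda_kZ_k+v\Gamma_kZ_{k-1}$ with $Z_0=1$. Using (4.2) and writing $E=v-\hat b^\top y$, the sliding field is
$$\dot r=0,\qquad\dot\vartheta=\sigma,\qquad\dot\rho=E,\qquad\dot z=\Omega z+bE,\qquad\dot\zeta_k=\Lambda_k\zeta_k+v\Gamma_k\zeta_{k-1}.\tag{4.7}$$

We work on the set $\Sigma=\{q\in\partial K:0<q_0\le3c_1r(q)\}$, where $v,\rho,z,\zeta$ are bounded. Write
$$\Theta=|\rho-\rho^*|+|\zeta|.$$

**Lemma 4.2.** *On $\Sigma$ we have $|E|\lesssim|z|^D+\Theta$ and*
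$$\operatorname{sign}(\rho-\rho^*)\,E\le-c|\rho-\rho^*|+O(|z|^D+|\zeta|).$$
*There is also a norm $|\cdot|_*$ such that $\frac{d}{dt}|\zeta|_*\le-c|\zeta|$ along (4.7) in $\Sigma$.*

*Proof.* When $\Theta=0$, the choice of $S$ shows that $v=\hat b^\top y$ solves (4.6) up to $O(|z|^{D+1})$. Hence $E(\rho^*,z,0)=O(|z|^D)$, which gives the first estimate.

When $z=0$ and $\zeta=0$, the number $t=\rho/v$ satisfies
$$\rho=t\Big(1+\sum_{k=1}^Dt^{2k}+\tfrac14D^2t^{2D}\Big),\qquad E=v(1-t).$$
The first relation has positive derivative in $t$, and it sends $t=1$ to $\rho^*$. Therefore
$$E(\rho,z,0)=E(\rho^*,z,0)+(\rho-\rho^*)E_1(\rho,z),$$
with $E_1$ continuous and $E_1(\rho,0)<0$. This proves the second estimate for small $|z|$. For $|z|$ bounded away from zero, it follows from boundedness.

Finally, choose for each $\Lambda_k$ a norm in which its flow contracts. Since $v$ is bounded and the system for $\zeta$ is triangular, a sum of these norms with rapidly decreasing weights has the last property. □

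Thus the reference system conserves $r$, and on $\{\Theta=0\}$ it reproduces $\dot z=\Omega z$ up to $O(|z|^D)$.

## 5 Choice of the Stiffness Matrix

We make two changes to $M_0$. The first drains $r$ whenever $z\ne0$. The second inserts the oscillators of Section 3 and compensates for the mass.

Since $D$ is even, there is a rational row vector $\mathbf c$ with $\mathbf c\,\pi_D(\rho,z)=|z|^D$. Let $M_1$ be the map whose only nonzero component is $(M_1x)^0=-\mathbf c\,x^D$. As $q^D=q^0v^{-D}Z_D$, on $\Sigma$ we have
$$\|M_1q\|\lesssim r(|z|^D+|\zeta|),\qquad(\log r)'(q)\,PM_1q=-\tfrac12v^{-D}|z|^D+O(|\zeta|).\tag{5.1}$$

Let $\varepsilon,\mu,\eta,\nu\in[0,1]$ be rational, and put $\beta=\varepsilon+\eta+\nu$. Let $V_1$ be the tangent vector field given by
$$\dot r=\nu h_\tau(z)\,r,\qquad\dot z=\eta f(z),$$
with the other coordinates constant. Our target is the tangent field
$$V(q)=P(M_0+\mu M_1)q+V_1(q).$$

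**Proposition 5.1.** *There are complex matrices $\Delta_0,\Delta_1$ with entries in $\mathbb Q[i]$ and norms $O(\beta)$, acting on $\bar x$ only, with the following property. For $\tau\in[0,1]$ and*
$$M=M_0+\mu M_1+\Delta_0+\tau\Delta_1,\tag{5.2}$$
*the residual $\mathcal R(q)=PMq-V(q)-\varepsilon PV'(q)V(q)$ satisfies*
$$\|\mathcal R(q)\|\lesssim\beta\,r\,(|z|^D+\Theta)\qquad\text{on }\Sigma.\tag{5.3}$$

*Proof.* Up to scaling and rotation of $\bar x$, the set $\{\Theta=0\}$ is parametrized by
$$Y(z)=\big(v^{1/2},\ 1,\ v^{-1}\pi_1(\rho^*,z),\ \dots,\ v^{-D}\pi_D(\rho^*,z)\big),$$
where $v$ is given by (4.6). We want
$$P(\Delta_0+\tau\Delta_1)Y(z)=\big(V_1+\varepsilon PV'V\big)(Y(z))+O(|z|^D).\tag{5.4}$$

Subtract from the vector $(V_1+\varepsilon PV'V)(Y(z))$ the multiple of $B^{-1}JY(z)$ that cancels its $x_0$-component. Call the result $F(z)$. This does not change its image under $P$.

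The Taylor coefficients of $Y$ and $F$ at $0$ are rational in the real coordinates. Indeed, $v(0)=\rho^*$ is a perfect square and $P$ is a rational function of $q$. After $r$ is rescaled by a constant, the coordinate map of Section 4.3 also has rational Taylor coefficients at $Y(0)$.

The only term of $V'V$ that is quadratic in $\tau$ is $\nu^2h_\tau^2q$, and it is $O(|z|^D)$. So the Taylor polynomial of $F$ of degree $D-1$ is affine in $\tau$, with coefficients $O(\beta)$.

The last block of $Y$ contains nonzero constant multiples of $v^{-D}$ times every monomial in $z$ of degree at most $D$. Since $v^{-D}$ is nonzero at $z=0$, these functions span all Taylor polynomials of degree $D-1$. A fixed rational right inverse therefore provides $\Delta_0,\Delta_1$ with
$$(\Delta_0+\tau\Delta_1)Y=F+O(|z|^D).$$
This gives (5.4).

All the fields involved commute with positive scaling and with $\bar x\mapsto e^{i\vartheta}\bar x$. Hence $\mathcal R$ vanishes to order $D$ in $z$ on all of $\{\Theta=0\}$. On bounded sets of $(\rho,z,\zeta)$, the derivatives of $\mathcal R/r$ up to order $D$ are $O(\beta)$. Taylor's formula gives (5.3). □

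From now on $M$ is given by (5.2). Then $C=-BM$ has the form $C_0+\tau C_1$ with real rational matrices $C_0,C_1$.

**Proposition 5.2.** *If $\mu$ and $\beta$ are small, the solutions of (1.1) are exactly the positive multiples of $e$, paired with the roots of $\varepsilon\lambda^2+\lambda+\kappa/4=0$.*

*Proof.* We have $M=\operatorname{diag}(-\kappa/4,\bar M)$ and $B=\operatorname{diag}(4,\bar B)$, where
$$\bar M=i\sigma I+\kappa\bar B^{-1}+\mathcal L+O(\mu+\beta)$$
is complex-linear. A solution of (1.1) has $w=sJx$ with $s$ real, so
$$\bar B(\varepsilon\lambda^2+\lambda-\bar M)\bar x=-s\bar x.$$
Multiplying by $\bar x^*$ and taking imaginary parts gives $\operatorname{Im}\bar x^*\bar B\bar M\bar x=0$. Since $\sigma>\|\mathcal L\|+1$, this forces $\bar x=0$. Then $x$ is interior and $w=0$, and the first equation is the stated one. The converse is immediate. □

## 6 Inertia and Impacts

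Let $\gamma(x)$ be the distance from $x\in K$ to $\partial K$ in the norm $\|\cdot\|$. Choose $c_2$ with $\|M_0x\|\le(c_2-1)x_0$ on $K$. We consider the conditions
$$0<x_0\le2c_1r(x),\qquad\gamma(x)\le\gamma_0x_0,\qquad\|\dot x\|\le c_2x_0.\tag{6.1}$$

**Lemma 6.1.** *Let $\gamma_0>0$, and let $\mu$ and $\beta$ be small enough. Every motion with $\mathcal N(0)=1$ either satisfies $\mathcal N(T)\le\frac12$ or satisfies (6.1) for all $t\ge T$. In both cases $\mathcal N\lesssim1$ on $[0,T]$.*

*Proof.* Apply Lemma 2.3 on $[0,2T]$, comparing with the reference motion, and use Lemma 4.1. If $r(x(0))\le1/(4c_1)$, then $x_0^\circ(T)\le\frac14$, so $\mathcal N(T)\le\frac12$.

Otherwise $x^\circ$ lies on $\partial K$ during $[T,2T]$, with $1/(4c_1)<r\le x_0^\circ\le c_1r$. Hence (6.1) holds on $[T,2T]$. For small $\varepsilon$ this gives $\mathcal N(T)<4c_1r(x(T))$. After rescaling, the second case therefore applies again from time $T$, and we conclude by induction. □

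For small $\gamma_0$, a point satisfying (6.1) has a unique nearest point $q\in\partial K$. This point lies in $\Sigma$, depends smoothly on $x$, and satisfies $x=q+\gamma N(q)$. From now on the coordinates $r,\rho,z,\zeta$ are those of $q$. Define
$$u=P\dot x,\qquad\varpi=\|u-V(q)\|/r,\qquad\iota=(\gamma+|\dot\gamma|)/r.$$

**Lemma 6.2.** *Let $\gamma_0$, $\mu$ and $\beta$ be small enough. On every interval where (6.1) holds, we have almost everywhere*
$$\dot q=V(q)+O\big(r(\varpi+\iota)\big),\qquad\varepsilon\dot\varpi\le-\tfrac12\varpi+O\big(\beta(|z|^D+\Theta)+\iota\big),\tag{6.2}$$
*where $\varepsilon\dot\varpi$ is read as $0$ if $\varepsilon=0$. Moreover, $\int\iota\,dt$ over the interval is bounded by a constant that may depend on $\varepsilon$, but not on the motion or the interval.*

*Proof.* We have $\dot x=u+\dot\gamma N$, $\dot q=u-\gamma\dot N$ and $\dot N=O(1)$. This gives the first relation.

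*Tangential motion.* Suppose that $\varepsilon>0$. The reaction in (2.2) is directed along $N$ and carried by $\{\gamma=0\}$. Hence $u$ is locally Lipschitz, with
$$\varepsilon P\dot u+u=PMx-\varepsilon\dot\gamma\dot N,\qquad\langle N,\dot u\rangle=-\langle\dot N,u\rangle.\tag{6.3}$$
The tangent vector $m=u-V(q)$ therefore satisfies
$$\varepsilon P\dot m=-m+\mathcal R(q)+O(\varepsilon\|m\|+\gamma+|\dot\gamma|).$$
Take the inner product with $m$, and use (5.3) and $\dot r/r=O(1)$. This proves the second relation in (6.2). If $\varepsilon=0$, it follows directly from $m=\mathcal R(q)+O(\gamma)$.

*Normal motion.* The normal component of (2.2) is
$$\varepsilon\,d\dot\gamma+\dot\gamma\,dt=-\varphi\,dt+d\varsigma,\qquad\varphi=-\langle N,Mx\rangle-\varepsilon\gamma''(x)(u,u),\tag{6.4}$$
where $d\varsigma\ge0$ is carried by $\{\gamma=0\}$. By (4.4) and (6.1), $\varphi\ge cx_0$.

If $\varepsilon=0$, then $\gamma/x_0$ decreases at a rate bounded away from zero while it is positive. So $\iota$ is bounded, and it vanishes after a bounded time.

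If $\varepsilon>0$, then $\varepsilon\dot u=O(x_0)$ by (6.3), so $\dot\varphi=O(x_0)$. Put
$$W=\tfrac12\varepsilon\dot\gamma^2+\varphi\gamma+\tfrac12\gamma\dot\gamma+\frac{\gamma^2}{4\varepsilon}.$$
Then
$$\tfrac14\varepsilon\dot\gamma^2+\varphi\gamma\le W\le\varepsilon\dot\gamma^2+\varphi\gamma+\frac{\gamma^2}{2\varepsilon}.$$
Impacts occur at $\gamma=0$ and do not increase $\dot\gamma^2$, because $u$ is continuous. The remaining part of the reaction does no work, and $\gamma\,d\varsigma=0$. Thus (6.4) gives, for small $\varepsilon$,
$$dW\le\Big(-\tfrac12\dot\gamma^2-\frac{\varphi\gamma}{2\varepsilon}+\dot\varphi\gamma\Big)dt\le-\Big(\tfrac12\dot\gamma^2+\frac{\varphi\gamma}{4\varepsilon}\Big)dt\le-\min\Big\{\frac1{8\varepsilon},\frac{\varphi}{4\gamma}\Big\}W\,dt.$$
For small $\varepsilon$ and $\gamma_0$, the last rate exceeds $1+2|\dot x_0|/x_0$. Hence $W/x_0^2$ decays at least like $e^{-t}$. Its initial value is bounded in terms of $\varepsilon$ by (6.1), so $\iota$ has a uniformly bounded integral. □

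## 7 Proof of the Main Results

*Proof of Theorem 1.1.* Fix $\gamma_0$ as in Lemma 6.2. Part (i) follows from Proposition 5.2 once $\varepsilon_0<1/\kappa$.

Let (6.1) hold along a motion, with $\mu$ and $\beta$ small. Combining (4.7), Lemma 4.2, (5.1) and (6.2), we get
$$\tfrac d{dt}|\zeta|_*\le-c|\zeta|+O(\mu|z|^D+\varpi+\iota),\tag{7.1}$$
$$\tfrac d{dt}|\rho-\rho^*|\le-c|\rho-\rho^*|+O(|z|^D+|\zeta|+\varpi+\iota),\tag{7.2}$$
$$\dot z=\Omega z+\eta f(z)+\xi,\qquad|\xi|\lesssim|z|^D+\Theta+\varpi+\iota,\tag{7.3}$$
$$\tfrac d{dt}\log r=\nu h_\tau(z)-\tfrac12\mu v^{-D}|z|^D+O(\mu|\zeta|+\varpi+\iota).\tag{7.4}$$
The implied constants do not depend on $\varepsilon,\mu,\eta,\nu$ or $\tau$.

*Stability.* Let $\tau\le\tau^*$, and consider a motion satisfying (6.1) on $[T,\infty)$. All integrals below are over $[T,t]$, and $I=\int|z|^D$. We write $O_*(1)$ for bounds that may depend on the parameters, but not on $t$ or on the motion.

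Integrating (6.2), (7.1) and (7.2), and using $\int\iota=O_*(1)$, gives
$$\begin{aligned}\textstyle\int\varpi&\le O_*(1)+O(\beta)\big(I+\textstyle\int\Theta\big),\\\textstyle\int|\zeta|&\le O_*(1)+O\big(\mu I+\textstyle\int\varpi\big),\\\textstyle\int\Theta&\le O_*(1)+O\big(I+\textstyle\int\varpi\big).\end{aligned}$$
For small $\beta$ it follows that
$$\textstyle\int\Theta\le O_*(1)+O(I),\qquad\int\varpi\le O_*(1)+O(\beta I),\qquad\int|\zeta|\le O_*(1)+O((\mu+\beta)I).$$

By (7.3) and Proposition 3.1(i), $\int h_\tau\le O_*(1)+O(c_\eta I)$. Since $v$ is bounded, (7.4) now yields
$$\log\frac{r(t)}{r(T)}\le O_*(1)+\big(-c\mu+O(\mu^2+\beta+\nu c_\eta)\big)I.$$
Choose first $\mu>0$ small. Then choose $\eta>0$ and $\varepsilon_0>0$ small relative to $\mu$. Finally choose $\nu>0$ so small that the coefficient of $I$ is negative for all $\varepsilon\le\varepsilon_0$. All choices are rational and independent of $\tau$.

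With these choices, $r(t)/r(T)$ is uniformly bounded, and so is $\mathcal N(t)/\mathcal N(T)$ by (6.1). By Lemma 6.1, an arbitrary motion halves $\mathcal N$ on successive intervals of length $T$, until it possibly enters the regime just treated. This proves (ii).

*Instability.* Let $\tau>\tau^*$. Take $\varrho$ and $z^0$ from Proposition 3.1(ii), for a constant $Q$ to be chosen. Let $q(t)$ solve the smooth equation
$$\varepsilon P\ddot q+\dot q=PMq\qquad\text{on }\partial K,$$
starting from $q(0)=Y(z^0)$, with $\dot q(0)=V(q(0))$ if $\varepsilon>0$.

As long as $|z|<\varrho$ and $\Theta+\varpi$ is below a small fixed constant, (6.1) holds and the quantity $\varphi$ in (6.4) is positive. So $q$ is a motion on that interval, with reaction $w=\varphi BN\in K$ and $\iota=0$.

By (6.2), (7.1) and (7.2), there are fixed $c_3,c_4>0$ such that
$$\Psi=|\rho-\rho^*|+c_3|\zeta|_*+c_4\varepsilon\varpi$$
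satisfies $\dot\Psi\le-c(\Theta+\varpi)+O(\varrho^D)$. Since $\Psi(0)=0$, we obtain
$$\Theta+\varpi\le c_*\varrho^D.$$
For $\varepsilon=0$, the bound on $\varpi$ comes directly from (6.2). The constant $c_*$ may depend on $\varepsilon$, but not on $Q$ or $\varrho$. After enlarging it, (7.3) and (7.4) give
$$|\xi|\le c_*\varrho^D,\qquad\tfrac d{dt}\log r\ge\nu h_\tau(z)-c_*\varrho^D.$$

Take $Q=2c_*/\nu$ and $\varrho$ small. Proposition 3.1(ii) keeps $|z|\le\frac34\varrho$, so none of the assumed bounds can fail. The motion exists for all $t\ge0$, and
$$\liminf_{t\to\infty}t^{-1}\log r(t)\ge(\nu Q-c_*)\varrho^D>0.$$
Since $r\le q_0$, this proves (iii). □

*Proof of Corollary 1.2.* Let $\mathcal S$ be a recursively enumerable, nonrecursive set of positive integers. Following Specker [19], put
$$\tau^*=1-\sum_{j\in\mathcal S}4^{-j}.$$
This number lies in $(0,1)$ and is upper semicomputable. It is not computable, because its approximations would decide $\mathcal S$. Apply Theorem 1.1 with a positive $\varepsilon$, or with $\varepsilon=0$.

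A stability test would compute $\tau^*$ by bisection. A sound and complete enumerable system of certificates would list the rationals in $[0,\tau^*]$. Together with the list of rationals above $\tau^*$, it would again compute $\tau^*$. □

**Remark 7.1.** At $z=0$ and $\Theta=0$ the residual (5.3) vanishes, and $V$ is a pure rotation of $\bar x$. Every system in the family therefore has a nonzero periodic motion and is not asymptotically stable. Theorem 1.1 separates Lyapunov stability from exponential instability.

## 8 Conclusions

A positive solution of SOCQEiCP proves instability, and for symmetric matrices with positive definite mass and damping the converse holds. We have shown that no algorithm can complete this test when the stiffness matrix is nonsymmetric. One Lorentz cone, with diagonal mass and proportional damping, can have any upper semicomputable number in $(0,1)$ as its critical load, while its complementary eigenvalues remain negative and constant. This holds for all impact laws that do not increase the energy, and also for first-order systems.

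The construction uses a very large dimension and a matrix $B$ that is not a multiple of the identity. It leaves open the decidability of Lyapunov stability in small dimensions or with $B=I$, and the decidability of asymptotic stability on a single Lorentz cone.
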